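# Beyond ranksity: sharp recovery thresholds for lifted trace norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of sparse low-rank matrices with the block norm of Richard, Bach and Vert, whose stated guarantees scale as ranksity times a logarithm. We remove the logarithm for all matrices, and we replace ranksity by an index that can be polynomially smaller. For an $n\times n$ matrix made of $r$ disjoint signed bi-cliques of size $k\times l$, we show that the block norm needs $(2+o(1))\,rkl\log(n/kl)$ Gaussian measurements as $k$, $l$ and $n/kl$ grow. We then prove that no trace norm of a linear function of the matrix does better on this class, even in the leading constant. This converse puts no restriction on the size of the lifting.

## 1. Introduction

Clique detection, sparse principal component analysis and many bilinear inverse problems involve a matrix that is both sparse and of low rank. Each structure has a well understood convex penalty. It is less clear how much a single penalty can gain from the two together.

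Richard et al. (2013) approached this question through *lifted trace norms* $\|\Lambda(X)\|_*$, where $\Lambda$ is linear. This family contains the $\ell_1$, group and trace norms, their compositions with linear maps, and all sums of these. It also contains their *block norm*, which relaxes an index called ranksity. For the block norm they state an oracle inequality and a recovery bound of order $\mathbf{ranksity}(X)\log(n+m)$. Such a bound is at least of order $n\log n$, however sparse $X\neq0$ is.

On a $k\times l$ bi-clique in an $n\times n$ matrix, combinations of the $\ell_1$ and trace norms need at least order $\min(kl,n)$ measurements (Oymak et al., 2015; see also Mu et al., 2014; Kliesch et al., 2019). These lower bounds use the Lipschitz constants of the particular norms being combined, and do not settle the case of general liftings. On the other hand, $O((k+l)\log n)$ measurements suffice for the NP-hard atomic norms of Richard et al. (2014). One might therefore hope that sufficiently large liftings approach this rate.

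We show that they do not, and that the block norm is already optimal. Let $\delta_\Lambda(X)$ be the Gaussian recovery threshold, and let $\mathcal B$ be the class of $n\times n$ matrices made of $r$ disjoint signed $k\times l$ bi-cliques. As $k,l,n/kl\to\infty$,
$$\inf_\Lambda\ \max_{X\in\mathcal B}\ \delta_\Lambda(X)=(2+o(1))\,rkl\,\log\frac n{kl},$$
and the block norm attains this value. Section 2 introduces our index and describes subgradients of the block norm. Section 3 gives oracle inequalities and recovery bounds for arbitrary matrices, followed by the converse. Proofs are in the appendix.

Throughout, $n\ge m\ge2$, and $r$ and $s$ are the rank and the number of nonzero entries of $X\in\mathbb R^{n\times m}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and distances are in Frobenius norm. Entries are indexed by $e=(i,j)$, with canonical matrices $E_e$. We set $\mathbf{span}(X)=\{AX+XB\}$ and $\mathbf{supp}(X)=\{X\circ C\}$. The projectors onto $\mathbf{span}(X)$ and its orthogonal complement are $\mathcal P_X$ and $\mathcal P_X^\perp$. The matrix $G$ has i.i.d. standard normal entries. The letter $c$ denotes positive absolute constants that may change from line to line.

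## 2. Which entries does the block norm pay for?

### 2.1. Counting: the leverage index

Let $T(X)=\mathbf{span}(X)+\mathbf{supp}(X)$, so that
$$\mathbf{ranksity}(X)=\dim T(X)\ge\max(s,rn).$$
The *leverage* $h_e$ of an entry is the squared norm of the projection of $E_e$ onto $T(X)$. For $\eta\in(0,3/4]$ define
$$S_\eta=\{e:h_e>\eta\},\qquad s_\eta=|S_\eta|.$$
The leverages equal $1$ on the support and sum to $\dim T(X)$. Hence
$$s\le s_\eta\le\mathbf{ranksity}(X)/\eta .$$

Our main example is the class $\mathcal B(r,k,l)$, defined for $rk\le n$ and $rl\le m$. It consists of the matrices $\sum_{\alpha=1}^ru_\alpha v_\alpha^\top$, where the $u_\alpha\in\{0,\pm1\}^n$ have disjoint supports of size $k$ and the $v_\alpha\in\{0,\pm1\}^m$ have disjoint supports of size $l$. Here $s=rkl$.

These supports, together with the unused rows and columns (label $0$, with $u_0=v_0=0$), cut the matrix into cells. The space $T(X)$ is an orthogonal sum over the cells. It contains each of the $r$ nonzero cells entirely, and on any other cell $(\alpha,\alpha')$ it consists of the matrices $u_\alpha y^\top+xv_{\alpha'}^\top$. Off the support we thus have $h_e\le1-(1-1/k)(1-1/l)$, and so
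$$s_\eta=s\quad\text{whenever}\quad\eta\ge\tfrac1k+\tfrac1l-\tfrac1{kl}.\tag{1}$$

### 2.2. Subgradients of the block norm

Given $\eta$ and $\tau,\nu>0$, let $f(X)=\|\Phi(X)\|_*$, where
$$\Phi(X)=[\,aX^\top\otimes I_n,\ aI_m\otimes X,\ b\,\mathrm{Diag}(\mathbf{vec}X)\,],\qquad a=\frac{2\nu}{\eta n},\quad b=\frac{\tau}{(1-\eta)^2}.$$
Up to scaling, this is the block norm with parameter $\beta=b/(a+b)$. The range of $\Phi(X)$ is $T(X)$. Define
$$\Delta(X)=\frac{\tau\sqrt s}{(1-\eta)^2}+\frac{7\nu}{\eta}\sqrt{r+\frac sn}.$$

**Lemma 1** *If $\|M_1\|_\infty\le\tau$ and $\|M_2\|_{op}\le\nu$, then for every $X$,*
$$\mathrm{dist}\big(M_1+M_2,\partial f(X)\big)\le\Delta(X)+\|(M_1)_{S_\eta}\|_F .$$

Thus $\partial f(X)$ absorbs bounded noise on every entry outside $S_\eta$. It need not lie in a translate of $T(X)^\perp$, which is why guarantees below ranksity are possible.

## 3. Sharp guarantees for lifted trace norms

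### 3.1. Liftings and their thresholds

A *lifting* is any linear map $\Lambda:\mathbb R^{n\times m}\to\mathbb R^{n'\times m'}$, with $n'$ and $m'$ arbitrary. Let $\mathcal D$ be the closed cone generated by $\{H:\|\Lambda(X+H)\|_*\le\|\Lambda(X)\|_*\}$. Its statistical dimension is
$$\delta_\Lambda(X)=\mathbb E\,\|\mathrm{proj}_{\mathcal D}(G)\|_F^2 .$$
Subgradients lie in the polar of $\mathcal D$, so $\delta_\Lambda(X)$ is at most the mean squared distance from $G$ to the subdifferential.

Write $\omega(X)=(\langle\Omega_i,X\rangle)_{i\le d}$ and consider
$$\min_X\|\Lambda(X)\|_*\quad\text{s.t.}\quad\omega(X)=\omega(X^\star).\tag{2}$$
Suppose the $\Omega_i$ are independent copies of $G$, and put $\delta=\delta_\Lambda(X^\star)$. With probability at least $1-4e^{-t^2/(8(\delta+t))}$, the matrix $X^\star$ is the unique solution of (2) if $d\ge\delta+t$, and is not if $d\le\delta-t$ (Amelunxen et al., 2014, Theorems 6.1 and 7.1). So $\delta$ is the number of measurements required, up to $O(\sqrt\delta)$.

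### 3.2. Least squares regression with the block norm

Let $y=\omega(X^\star)+\xi$, let $\mathcal S$ be a nonempty closed convex set, and let
$$\widehat X\in\arg\min_{X\in\mathcal S}\ \tfrac1d\|\omega(X)-y\|_2^2+\lambda f(X).$$

**Definition 1** *Put $\Gamma(X)=\Delta(X)+\tau\sqrt{s_\eta}$ and $\|H\|_+=\tau\|H\|_1+\nu\|H\|_*$. The restricted eigenvalue $\mu(X)\in[0,\infty]$ is the smallest $\mu$ such that*
$$\|H\|_F\le\tfrac{\mu}{\sqrt d}\|\omega(H)\|_2\quad\text{whenever}\quad\|H\|_+\le2\Gamma(X)\|H\|_F .$$

Bellec et al. (2018) use a cone of this type for the Lasso. Given Lemma 1, the next result follows the scheme of Koltchinskii et al. (2011).

**Proposition 1** *Suppose that $\frac4{\lambda d}\sum_i\xi_i\Omega_i=M_1+M_2$ with $\|M_1\|_\infty\le\tau$ and $\|M_2\|_{op}\le\nu$. Then*
$$\tfrac1d\|\omega(\widehat X-X^\star)\|_2^2\le\inf_{X\in\mathcal S}\Big\{\tfrac1d\|\omega(X-X^\star)\|_2^2+\tfrac14\lambda^2\mu(X)^2\Gamma(X)^2\Big\}.$$

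### 3.3. Probabilistic results

From now on we calibrate $\tau$ and $\nu$ through one parameter $\kappa\ge1$:
$$\tau=\sqrt{2\log(1+n/\kappa)},\qquad\nu=c_0\sqrt{\min(\kappa,n)+\log n},\tag{3}$$
where $c_0$ is a large absolute constant. The reason is that soft thresholding reduces the operator norm of the noise, an idea used in sparse PCA by Deshpande & Montanari (2016).

**Lemma 2** *With probability at least $1-n^{-2}$, we have $G=G_1+G_2$ with $\|G_1\|_\infty\le\tau$ and $\|G_2\|_{op}\le\nu$, where $G_1$ is obtained by clipping the entries of $G$ to $[-\tau,\tau]$.*

**Corollary 1 (Gaussian design)** *Let the $\Omega_i$ be independent copies of $G$, and let $\xi\sim\mathcal N(0,\sigma^2I_d)$ be independent of them. Take $d\ge64$ and $\lambda=8\sigma/\sqrt d$. With probability at least $1-n^{-2}-2e^{-d/128}$, every $X\in\mathcal S$ with $\Gamma(X)\le\sqrt d/16$ satisfies*
$$\tfrac1d\|\omega(\widehat X-X^\star)\|_2^2\le\tfrac1d\|\omega(X-X^\star)\|_2^2+\frac{64\sigma^2\Gamma(X)^2}{d}.$$

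**Corollary 2 (Denoising)** *The minimizer $\widehat X$ over $\mathcal S$ of $\frac12\|X-X^\star-\sigma G\|_F^2+\sigma f(X)$ satisfies*
$$\mathbb E\|\widehat X-X^\star\|_F^2\le\inf_{X\in\mathcal S}\Big\{\|X-X^\star\|_F^2+\sigma^2\big(\Delta(X)+2\sqrt{s_\eta}+1\big)^2\Big\}.$$

To read these bounds, note that (3) gives
$$\nu^2(r+s/n)\le c\,(\kappa r+s+r\log n),\tag{4}$$
and that $r\log n\le z\log(1+rn/z)$ for all $z\ge r\ge 1$. Take $\eta=3/4$. The choice $\kappa=n$ gives $\Gamma(X)^2\le c\,\mathbf{ranksity}(X)$ for all $X$ simultaneously. This removes the logarithm from the rate in Corollary 1 of Richard et al. (2013). The choice $\kappa=s_\eta/r$ gives the finer bound $\Gamma(X)^2\le c\,s_\eta\log(2+rn/s_\eta)$.

### 3.4. Compressed sensing and exact recovery

**Proposition 2** *Let $X\ne0$.*

*(i) For $\eta=3/4$ and $\kappa=n$, a tuning that does not depend on $X$,*
$$\delta_\Phi(X)\le c\ \mathbf{ranksity}(X).$$

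*(ii) For any $\eta\in(0,3/4]$ and $\kappa=s/r$,*
$$\sqrt{\delta_\Phi(X)}\le\frac{\sqrt{2s\log(1+rn/s)}}{(1-\eta)^2}+\frac c\eta\sqrt{s_\eta+r\log n}.$$

The bound stated by Richard et al. (2013, Corollary 3) is $1+4\,\mathbf{ranksity}(X)\log(n+m)$. We do not use their Proposition 2, from which it is derived. As printed, that proposition omits a tangential term, and returns $1$ for the trace norm at a matrix of full rank.

Part (i) is sharp in the worst case, and $s_\eta$ cannot be replaced by $s$ in (ii). Indeed, let $X$ vanish outside an invertible $r\times r$ block. Small perturbations supported on its $r$ rows, or on its $r$ columns, preserve $\operatorname{rank}\Phi(X)$, so $f$ is differentiable along them. These directions span $T(X)$, so all subgradients have the same projection onto $T(X)$. Then $\mathcal D$ contains a hyperplane of $T(X)$, and $\delta_\Phi(X)\ge\mathbf{ranksity}(X)-1$ for all $a,b>0$.

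We now turn to the converse.

**Proposition 3** *Let $s=rkl$ and $L=\min\{n/(kl),\,m/l\}$. Every lifting $\Lambda$ satisfies*
$$\max_{X\in\mathcal B(r,k,l)}\delta_\Lambda(X)\ge c\,s\log(1+L).$$
*For every $\varepsilon>0$ there is $L_0$, depending only on $\varepsilon$, such that for $L\ge L_0$ every lifting satisfies*
$$\max_{X\in\mathcal B(r,k,l)}\delta_\Lambda(X)\ge(2-\varepsilon)\,s\log L .$$

**Corollary 3 (Optimality of the block norm)** *Let $k,l\ge2$ and $kl\le n\le km$. Both $\inf_\Lambda\max_{\mathcal B(r,k,l)}\delta_\Lambda$ and the threshold of the tuned block norm on $\mathcal B(r,k,l)$ are within absolute constant factors of $rkl\log(1+n/kl)$. If $k,l,n/kl\to\infty$, then, uniformly in $r$ and $m$, both equal*
$$(2+o(1))\,rkl\log\frac n{kl}.$$

The same conclusion holds for denoising. For a convex penalty $\sigma\mathcal R$, the supremum over $\sigma$ of the risk divided by $\sigma^2$ equals $\mathbb E\,\mathrm{dist}(G,\partial\mathcal R(X))^2$ (Oymak & Hassibi, 2016, Theorem 1.1). Proposition 3 bounds this from below, and our upper bounds are proved for this quantity.

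As an example, take $n=m$, $r=1$ and $k=l$ with $kl\sim n/\log n$. The earlier bound is of order $n\log n$. The $\ell_1$ norm and the trace norm each need order $n$ measurements. The block norm needs $(2+o(1))\,n\log\log n/\log n$.

## 4. Discussion and perspectives

A single $k\times k$ bi-clique with $k^2\le n=m$ can be recovered by an atomic norm from $O(k\log n)$ measurements. Every lifted trace norm needs order $k^2\log(1+n/k^2)$. Since this includes liftings of exponential size, the obstruction lies in the geometry of the trace norm rather than in computational cost.

**Limits.** Our restricted eigenvalue is defined on a different cone from that of Richard et al. (2013), and we do not compare the two for a general fixed design. The converse concerns the worst case over supports and signs, and we have not optimized $L_0$. We do not claim that the block norm is the only optimal lifting. The exact constant for bounded $n/kl$ and the optimal rate for $n>km$ are not determined here.

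## Appendix

**Proof of Lemma 1.** Let $W_0=U_{\Phi(X)}V_{\Phi(X)}^\top$ come from the compact singular value decomposition of $\Phi(X)$. Let $Q$ be the $nm\times nm$ projector onto $T(X)^\perp$. If
$$W=QW,\qquad W\Phi(X)^\top=0,\qquad\|W\|_{op}\le1,$$
then $\|W_0+W\|_{op}\le1$ and $\langle W_0+W,\Phi(X)\rangle=f(X)$. Hence $\Phi^*(W_0+W)\in\partial f(X)$.

The matrix $W_0$ is a left multiple of $\Phi(X)$. Its three blocks are therefore contractions of ranks at most $nr$, $mr$ and $s$. The blocks of $\Phi(H)$ have Frobenius norms $a\sqrt n\|H\|_F$, $a\sqrt m\|H\|_F$ and $b\|H\|_F$. By Cauchy–Schwarz,
$$\|\Phi^*(W_0)\|_F\le a(n+m)\sqrt r+b\sqrt s\le\frac{4\nu}\eta\sqrt r+b\sqrt s .$$

Define $Z_1$ by $(Z_1)_e=(M_1)_e/(b(1-h_e))$ for $e\notin S_\eta$, and by $0$ on $S_\eta$. Define $Z_2=\mathcal P_X^\perp(M_2)/(a(n-r))$ if $r\le n/2$, and $Z_2=0$ otherwise. Then
$$\|Z_1\|_\infty\le1-\eta,\qquad\|Z_2\|_{op}\le\eta,\qquad Z_1\circ X=0,\qquad Z_2^\top X=0.$$
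So $W=Q\,[\,Z_2^\top\otimes I_n,\ 0,\ \mathrm{Diag}(\mathbf{vec}Z_1)\,]$ satisfies the three conditions. Since $Q_{ee}=1-h_e$, its third block contributes exactly $M_1-(M_1)_{S_\eta}$ to $\Phi^*(W)$.

For the first block, suppose that $r\le n/2$, and let $U,V$ hold the singular vectors of $X$. Write
$$Q=(I-VV^\top)\otimes(I-UU^\top)-P',$$
where $P'$ is an orthogonal projector of rank at most $s$. The first term gives
$$a\big\langle Z_2^\top\otimes(I-UU^\top),H^\top\otimes I_n\big\rangle=a(n-r)\langle Z_2,H\rangle=\langle\mathcal P_X^\perp(M_2),H\rangle .$$
The term containing $P'$ has absolute value at most $a\eta\sqrt{sn}\|H\|_F=2\nu\sqrt{s/n}\|H\|_F$. Moreover $\mathcal P_X(M_2)=UU^\top M_2+(I-UU^\top)M_2VV^\top$ has Frobenius norm at most $\nu\sqrt{2r}$. The first block therefore contributes $M_2$, up to an error of norm at most $\nu\sqrt{2r}+2\nu\sqrt{s/n}$. This remains true when $r>n/2$, because then $\|M_2\|_F\le\nu\sqrt{2r}$.

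We add the errors and use $6\sqrt r+2\sqrt{s/n}\le7\sqrt{r+s/n}$. □

**Proof of Proposition 1.** Fix $X\in\mathcal S$ with $\mu(X)<\infty$, and put $H=\widehat X-X$. Apply Lemma 1 to the pair $\tau\,\mathrm{sgn}(H)$ and $\nu U_HV_H^\top$. The resulting subgradient shows that
$$f(\widehat X)-f(X)\ge\|H\|_+-\Gamma(X)\|H\|_F .$$
Let $z=\|\omega(H)\|_2/\sqrt d$. By optimality of $\widehat X$, and since the loss is quadratic, the objective at $X$ exceeds its minimum by at least $z^2$. Hence
$$\begin{aligned}\tfrac1d\|\omega(\widehat X-X^\star)\|_2^2-\tfrac1d\|\omega(X-X^\star)\|_2^2&\le\tfrac2d\Big\langle\sum_i\xi_i\Omega_i,H\Big\rangle-\lambda\big(f(\widehat X)-f(X)\big)-z^2\\&\le\lambda\Gamma(X)\|H\|_F-\tfrac\lambda2\|H\|_+-z^2 .\end{aligned}$$
If $\|H\|_+>2\Gamma(X)\|H\|_F$, the right side is negative. Otherwise it is at most $\lambda\Gamma(X)\mu(X)z-z^2\le\lambda^2\mu(X)^2\Gamma(X)^2/4$. □

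**Proof of Lemma 2.** The entries of $G_2=G-G_1$ are i.i.d. and symmetric, with variance
$$\sqrt{2/\pi}\int_0^\infty x^2e^{-(x+\tau)^2/2}dx\le e^{-\tau^2/2}=\frac\kappa{n+\kappa}.$$
The Euclidean norm of a row or column of $G_2$ is a $1$-Lipschitz function of $G$ with mean at most $\sqrt{\min(\kappa,n)}$. By Gaussian concentration, the largest row norm and the largest column norm each have mean at most $\sqrt{\min(\kappa,n)}+\sqrt{2\log n}$.

For a matrix with i.i.d. centered entries, the expected operator norm is at most an absolute constant times the sum of these two means (Seginer, 2000). Finally $\|G_2\|_{op}$ is $1$-Lipschitz in $G$, so it exceeds its mean by $2\sqrt{\log n}$ with probability at most $n^{-2}$. □

The next two proofs use the following consequence of Gaussian isoperimetry. If $D$ is $1$-Lipschitz and $\mathbb P[D(G)\le z]\ge1/2$, then $\mathbb P[D(G)>z+t]\le\frac12e^{-t^2/2}$, and therefore
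$$\mathbb E\,(D(G)-z)_+^2\le1.\tag{5}$$

**Proof of Corollary 1.** The matrix $\frac4{\lambda d}\sum_i\xi_i\Omega_i$ has the law of $\frac{\|\xi\|_2}{2\sigma\sqrt d}G$. By Lemma 2, the hypothesis of Proposition 1 holds with probability at least $1-n^{-2}-e^{-d/2}$.

Let $\mathcal K=\{H:\|H\|_F=1,\ \|H\|_+\le\sqrt d/8\}$, which we may assume nonempty. On the event of Lemma 2, $\langle G,H\rangle\le\|H\|_+$ for all $H$. So (5) gives $w:=\mathbb E\max_{\mathcal K}\langle G,H\rangle\le\sqrt d/8+1$.

By Gordon (1988), $\min_{\mathcal K}\|\omega(H)\|_2\ge\sqrt d-1-w-t$ with probability at least $1-e^{-t^2/2}$. For $t=\sqrt d/8$ this lower bound is at least $\sqrt d/2$. Thus $\mu(X)\le2$ whenever $\Gamma(X)\le\sqrt d/16$. □

**Proof of Corollary 2 and Proposition 2.** By Lemma 2 and Markov's inequality, with probability at least $1/2$ we have both $\|G_2\|_{op}\le\nu$ and $\|(G_1)_{S_\eta}\|_F\le2\sqrt{s_\eta}$. Lemma 1 and (5) then give
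$$\sqrt{\delta_\Phi(X)}\le\big(\mathbb E\,\mathrm{dist}(G,\partial f(X))^2\big)^{1/2}\le\Delta(X)+2\sqrt{s_\eta}+1.\tag{6}$$
Substituting (3) and (4) proves both parts of Proposition 2.

For Corollary 2, let $H=\widehat X-X$ and $Z\in\partial f(X)$. As in the proof of Proposition 1,
$$\|\widehat X-X^\star\|_F^2-\|X-X^\star\|_F^2\le2\sigma\langle G-Z,H\rangle-\|H\|_F^2\le\sigma^2\|G-Z\|_F^2 .$$
Minimize over $Z$, take expectations and apply (6). □

**Proof of Proposition 3.** Draw the families $(u_\alpha)$ and $(v_\alpha)$ independently and uniformly, and let $X=\sum_\alpha u_\alpha v_\alpha^\top\in\mathcal B(r,k,l)$. For $\rho\in(0,1)$, define $t_\rho$ by $\mathbb P[|G_e|>t_\rho]=\rho$, and let $Y_e=\mathrm{sgn}(G_e)\mathbf 1\{|G_e|>t_\rho\}$. Put
$$p=\frac kn,\qquad p'=\frac lm,\qquad\theta=rpp'=\frac s{nm},\qquad\gamma=(\rho L)^{-1/2}.$$
The families $(X_e/\sqrt\theta)_e$ and $(Y_e/\sqrt\rho)_e$ are each orthonormal in $L^2$. Also
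$$\max\{p,\ p',\ \theta,\ mpp'\}\le1/L=\rho\gamma^2.\tag{7}$$
We rely on the following comparison, which is proved below.

**Lemma 3** *Every lifting satisfies*
$$\mathbb E\|\Lambda(Y)\|_*\le K\,\frac\rho\theta\ \mathbb E\|\Lambda(X)\|_*$$
*in each of the following cases:*

*(i) $\rho=1/2$ and $K=c(1+\gamma)$;*

*(ii) $\varepsilon\in(0,1/4]$, $\gamma\le\gamma_0$ and $K=1/(1-2\varepsilon)$, where $\gamma_0\in(0,\varepsilon]$ depends only on $\varepsilon$.*

We may assume $\Lambda\ne0$, since otherwise $\delta_\Lambda=nm\ge sL$. Let $X^0$ maximize $\|\Lambda(\cdot)\|_*$ over $\mathcal B(r,k,l)$, and put $\delta=\delta_\Lambda(X^0)$. The class spans $\mathbb R^{n\times m}$, so $\Lambda(X^0)\ne0$. Let
$$\zeta=\frac{\|\Lambda(Y)\|_*}{\|\Lambda(X^0)\|_*},\qquad N=\rho nm.$$
Lemma 3 gives $\mathbb E\zeta\le KN/s$. For small $t>0$, the triangle inequality gives $\|\Lambda((1-t\zeta)X^0+tY)\|_*\le\|\Lambda(X^0)\|_*$. Hence $Y-\zeta X^0$ lies in the descent cone $\mathcal D$ at $X^0$.

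The variable $g=\langle G,X^0\rangle/\sqrt s$ is standard normal, and
$$t_\rho\|Y\|_F^2\le\langle G,Y\rangle=\langle G,Y-\zeta X^0\rangle+\zeta\sqrt s\,g\le\big(\|\mathrm{proj}_{\mathcal D}G\|_F+|g|\big)\big(\|Y\|_F+\zeta\sqrt s\big).$$
Taking square roots and then expectations, Cauchy–Schwarz yields
$$t_\rho(\mathbb E\|Y\|_F)^2\le(\sqrt\delta+1)\big(\sqrt N+KN/\sqrt s\big).$$
Since $\|Y\|_F^2$ is binomial with mean $N$, Hölder's inequality gives $(\mathbb E\|Y\|_F)^2\ge N^3/(N^2+N)\ge N-1$. Therefore
$$\sqrt\delta+1\ge t_\rho\sqrt s\ \frac{1-1/N}{K+\sqrt{s/N}}.\tag{8}$$

For the second claim, take $\rho=1/(\gamma_0^2L)$ with $L$ large, so that $\gamma=\gamma_0$. By (7), $1/N\le s/N=\theta/\rho\le\varepsilon^2$. The fraction in (8) is then $1-O(\varepsilon)$, while $t_\rho^2/(2\log L)\to1$ as $L\to\infty$ for fixed $\varepsilon$. The claim follows after rescaling $\varepsilon$.

This also proves the first claim when $L$ exceeds an absolute constant. For the remaining values of $L$, take $\rho=1/2$. Then $N\ge2$ and $s/N\le2$, so (8) gives $\sqrt\delta+1\ge c\sqrt{s\min(1,L)}$. As $\mathcal D$ contains a ray, $\delta\ge1/2$. Hence $\delta\ge c\,s\min(1,L)$, which suffices. □

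**Proof of Lemma 3.** We adapt the clipping argument by which Haagerup & Musat (2007) prove the noncommutative Khintchine inequality. They use fourth moments. Higher moments will allow us to bring $K$ close to $1$.

For an array $C=(C_e)$ of symmetric matrices of a common size, write
$$F_C=\sum_eX_eC_e,\qquad\|C\|_{sq}=\Big\|\sum_eC_e^2\Big\|_{op}^{1/2},\qquad\|C\|_\rho=\max\Big\{\max_e\|C_e\|_{op},\ \sqrt\rho\,\|C\|_{sq}\Big\}.$$
Norms of the last kind appear in noncommutative Rosenthal inequalities (Junge & Xu, 2008).

**Lemma 4** *For each even $q\ge4$ there is $K_q$, depending only on $q$, such that for all arrays $B,C$ with $\|C\|_\rho\le1$,*
$$\big\|\mathbb E\,F_BF_C^{q-2}F_B\big\|_{op}\le\theta\|B\|_{sq}^2\big(1+K_q\gamma(1+\gamma)^{q-3}\big).$$

We also need Bessel's inequality. If $(z_e)$ are orthonormal random variables and $W$ is a random symmetric matrix, then
$$\sum_e(\mathbb E\,z_eW)^2\preceq\mathbb E\,W^2.\tag{9}$$
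This follows from the scalar inequality applied to the coordinates of $Wx$, for each fixed vector $x$.

Replacing $\Lambda$ by $\frac12\left(\begin{smallmatrix}0&\Lambda\\\Lambda^\top&0\end{smallmatrix}\right)$ preserves the penalty, so we may assume that its values are symmetric. Let
$$J=\max_{\|C\|_\rho\le1}\sum_e\langle\Lambda(E_e),C_e\rangle .$$
Let $W$ be the matrix sign of $\Lambda(Y)$. The array $(\mathbb E[Y_eW]/\rho)_e$ has $\|\cdot\|_\rho\le1$, by (9) and because $\mathbb E|Y_e|=\rho$. Hence
$$\mathbb E\|\Lambda(Y)\|_*=\mathbb E\langle\Lambda(Y),W\rangle\le\rho J.\tag{10}$$

Now let $C$ attain $J$, and put $F=F_C$. Clip the eigenvalues of $F$ to $[-t,t]$, and let $R$ be $F$ minus the clipped matrix. Put $C'_e=\mathbb E[X_eR]/\theta$. Then
$$\theta J=\mathbb E\langle\Lambda(X),F\rangle\le t\,\mathbb E\|\Lambda(X)\|_*+\theta\|C'\|_\rho J.\tag{11}$$
By (10) and (11), the lemma holds with $K=t/(1-\|C'\|_\rho)$ whenever $\|C'\|_\rho<1$. By (9), $\|C'\|_{sq}^2\le\|\mathbb ER^2\|_{op}/\theta$.

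*Case (i).* We have $R^2\preceq F^4/t^2$, and Lemma 4 gives $\|\mathbb EF^4\|_{op}\le2\theta(1+K_4)(1+\gamma)^2$. With $t^2=8(1+K_4)(1+\gamma)^2$ we obtain $\|C'\|_\rho\le\|C'\|_{sq}\le1/2$.

*Case (ii).* Take $t=1$ and an even $q$ with $(1+\varepsilon)^{-q}\le\varepsilon^2$. Separating the cases $|z|\le1+\varepsilon$ and $|z|>1+\varepsilon$ shows that
$$(|z|-1)_+^2\le\varepsilon^2\big(\min(1,z^2)+z^{q+2}\big).$$
Thus $R^2\preceq\varepsilon^2(F^2+F^{q+2})$ and $R^2\preceq\varepsilon^2(I+F^{q+2})$. Choose $\gamma_0\le\varepsilon$ so that the last factor in Lemma 4 is at most $2$ at orders $q+2$ and $q+4$.

We have $\mathbb EF^2=\theta\sum_eC_e^2\preceq(\theta/\rho)I$. The first bound on $R^2$ and Lemma 4 with $B=C$ give $\|\mathbb ER^2\|_{op}\le3\varepsilon^2\theta/\rho$. Hence $\sqrt\rho\|C'\|_{sq}\le2\varepsilon$.

Next fix $e$, and let $B$ equal $I$ at $e$ and $0$ elsewhere, so that $F_B=X_eI$. The second bound on $R^2$ and Lemma 4 give $\|\mathbb EX_e^2R^2\|_{op}\le3\varepsilon^2\theta$. For any unit vector $x$,
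$$\|\mathbb E\,X_eRx\|_2^2\le\mathbb P[X_e\ne0]\ \mathbb E\,X_e^2\|Rx\|_2^2\le3\varepsilon^2\theta^2 .$$
So $\|C'_e\|_{op}\le2\varepsilon$, and $\|C'\|_\rho\le2\varepsilon$. □

**Proof of Lemma 4.** We bound sums over partitions by row, column and block norms of the coefficients. This is in the spirit of Haagerup & Pisier (1993), Buchholz (2001) and Bandeira et al. (2025).

*Step 1: expansion.* Put $C^1=C^q=B$, and $C^t=C$ for $1<t<q$. For $x=(i,\alpha)$ and $y=(j,\alpha')$, write $u_x=(u_\alpha)_i$, $v_y=(v_{\alpha'})_j$ and $C^t_{xy}=\mathbf 1\{\alpha=\alpha'\}C^t_{ij}$. The expectation equals
$$\sum_{x_1,\dots,x_q}\ \sum_{y_1,\dots,y_q}\mathbb E[u_{x_1}\cdots u_{x_q}]\ \mathbb E[v_{y_1}\cdots v_{y_q}]\ C^1_{x_1y_1}\cdots C^q_{x_qy_q}.$$
Group the terms by the partitions $\pi,\pi'$ of $\{1,\dots,q\}$ that record the equalities among the $x_t$ and among the $y_t$.

If two distinct $x_t$ share a row, the product of the $u_{x_t}$ vanishes, because the supports are disjoint. Otherwise distinct $x_t$ carry independent signs. The same holds for the $y_t$. So only partitions whose blocks all have even size contribute.

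When both partitions have a single block, the contribution is $\theta\sum_eB_eC_e^{q-2}B_e$. Its norm is at most $\theta\|B\|_{sq}^2$. Fix any other pair $(\pi,\pi')$.

*Step 2: removing the dependence between indices.* Let $w(x_1,\dots,x_q)$ equal $\mathbb E[u_{x_1}\cdots u_{x_q}]$ when the pattern of equalities is $\pi$, and $0$ otherwise. When nonzero, it is the probability that $|\pi|$ given rows receive given labels. Therefore
$$0\le w\le\frac{k^{|\pi|}}{n(n-1)\cdots(n-|\pi|+1)}\le(qp)^{|\pi|}.$$
By symmetry, $w$ depends only on the $q(q-1)$ bits $\mathbf 1\{i_t=i_{t'}\}$ and $\mathbf 1\{\alpha_t=\alpha_{t'}\}$, $t<t'$. Extend it by zero to all values of these bits. It is then a multilinear polynomial in them, and the absolute values of its coefficients sum to at most $3^{q^2}(qp)^{|\pi|}$.

Each bit has the form $\mathbb E[\chi(i_t)\chi(i_{t'})]$ or $\mathbb E[\chi(\alpha_t)\chi(\alpha_{t'})]$ for a uniformly random sign function $\chi$. Using independent functions for different bits, each monomial is an average of products $\prod_t\chi_t(x_t)$ with $\chi_t=\pm1$. Moreover, $w$ is unchanged when multiplied by the indicator that $x_t$ is constant on each block of $\pi$.

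Treat the $y_t$ in the same way. The contribution of $(\pi,\pi')$ then has norm at most a constant depending on $q$ times the maximum, over all sign functions, of $p^{|\pi|}p'^{|\pi'|}\|\Sigma\|_{op}$. Here
$$\Sigma=\sum D^1_{x_1y_1}\cdots D^q_{x_qy_q},\qquad D^t_{xy}=\chi_t(x)\chi'_t(y)C^t_{xy}.$$
The sum runs over all $(x_t)$ constant on the blocks of $\pi$ and all $(y_t)$ constant on the blocks of $\pi'$, with no distinctness constraint.

*Step 3: factorization.* For a block $P$ of $\pi$, and canonical vectors $\mathbf e_x\in\mathbb R^{nr}$, put
$$g_{P,t}(x)=\begin{cases}\mathbf e_x^\top&\text{if }t=\min P\quad(\text{first}),\\ \mathbf e_x&\text{if }t=\max P\quad(\text{last}),\\ \mathbf e_x\mathbf e_x^\top&\text{for the other }t\in P\quad(\text{inner}).\end{cases}$$
For $t\notin P$, let $g_{P,t}(x)$ be $I_{nr}$ if $\min P<t<\max P$, and the scalar $1$ otherwise. The product $g_{P,1}(x_1)\cdots g_{P,q}(x_q)$ is the indicator that $x_t$ is constant on $P$. Define $g'_{P',t}(y)$ likewise for the blocks of $\pi'$. Then $\Sigma=A_1\cdots A_q$, where
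$$A_t=\sum_{x,y}\Big(\bigotimes_{P\in\pi}g_{P,t}(x)\Big)\otimes\Big(\bigotimes_{P'\in\pi'}g'_{P',t}(y)\Big)\otimes D^t_{xy}.$$

Distribute the weight $p^{|\pi|}p'^{|\pi'|}$ by giving $\sqrt p$ to each first or last position of $\pi$, and $\sqrt{p'}$ to each first or last position of $\pi'$. Up to signs and identity factors, the possibilities for $A_t$ are as follows.

| Role of $t$ in $(\pi,\pi')$ | Form of $A_t$ | Bound on weight $\times\,\Vert A_t\Vert_{op}$ |
|---|---|---|
| (first, first) or (last, last) | one block row or column | $\sqrt{rpp'}\,\Vert C^t\Vert_{sq}$ |
| (first, last) or (last, first) | direct sum of $r$ copies of $(C^t_{ij})_{j,i}$ or $(C^t_{ij})_{i,j}$ | $\sqrt{mpp'}\,\Vert C^t\Vert_{sq}$ |
| inner in exactly one | direct sum of block rows or columns | $\sqrt{\max(p,p')}\,\Vert C^t\Vert_{sq}$ |
| inner in both | block diagonal | $\max_e\Vert C^t_e\Vert_{op}$ |

The second line holds because the block matrix consists of $m$ block rows or columns, each of norm at most $\|C^t\|_{sq}$.

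Positions $1$ and $q$ fall under the first line, and together contribute $\theta\|B\|_{sq}^2$. At every other position $\|C^t\|_{sq}\le\rho^{-1/2}$. By (7), the first three lines are then at most $\gamma$, and the last line is at most $1$.

One of $\pi,\pi'$ has a block that does not contain $1$. Its first element lies strictly between $1$ and $q$, and supplies a factor at most $\gamma$. Thus
$$p^{|\pi|}p'^{|\pi'|}\|\Sigma\|_{op}\le\theta\|B\|_{sq}^2\,\gamma(1+\gamma)^{q-3}.$$
The number of pairs $(\pi,\pi')$ depends only on $q$, which completes the proof. □

**Proof of Corollary 3.** The hypotheses give $L=n/(kl)=rn/s\ge1$, and the lower bounds are Proposition 3. The block norm is invariant under signed permutations of rows and columns, so $\delta_\Phi$ is constant on $\mathcal B(r,k,l)$.

For the upper bounds, use Proposition 2(ii). With $\eta=3/4$, (1) gives $s_\eta=s$. Since $r\log n\le s\log(1+L)$, we obtain $\delta_\Phi\le c\,s\log(1+L)$.

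In the asymptotic regime,
$$\vartheta:=\frac{s+r\log n}{s\log L}=\frac1{\log L}+\frac{\log(kl)}{kl\log L}+\frac1{kl}\longrightarrow0 .$$
Take $\eta=\max\{1/k+1/l,\ \vartheta^{1/4}\}$. Then $\eta\to0$, $s_\eta=s$ and $\sqrt\vartheta/\eta\to0$. Hence $\delta_\Phi\le(2+o(1))\,s\log L$. □
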